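\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Sign}{\operatorname{Sign}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}

\begin{document}
\title{A Short Convergence Proof and a Corrected Attractive Set for a Sliding Mode Observer of Set-valued Lur'e Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the error estimates of Adly, Huang and Le for a sliding mode observer of set-valued Lur'e systems with uncertainty outside the observation subspace. The hypotheses are theirs: monotone feedback, a Lipschitz nonlinearity, passivity-type conditions involving a matrix $P>0$, and known bounds on the uncertainty. In a norm associated with $P$, the error satisfies a linear differential inequality, which we integrate once. No auxiliary lemma is needed, and the uncertainty terms decrease by the factor $\sigma=\sqrt{\lmax(P)/\lmin(P)}$. One clause of the original theorem, that the Euclidean error stays near a certain interval, is false in general. We give a counterexample and prove that the clause holds when the interval is dilated by $\sigma$, a factor which is optimal over this class of systems. All the other assertions are proved in full.
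\end{abstract}

\noindent\textbf{Keywords.} Set-valued Lur'e systems; sliding mode observer; unmatched uncertainty; ultimate bound

\section{Introduction}
Mechanical systems with dry friction and circuits with ideal diodes are often modelled by a linear system in feedback with a monotone set-valued map. The survey \cite{bt} describes the theory of these set-valued Lur'e systems. Usually only part of the state is measured, and the rest must be estimated by an observer in spite of errors in the model.

Brogliato and Heemels \cite{bh} used passivity to build Luenberger-like observers for such systems. Unknown constant parameters were treated adaptively by Huang et al.\ \cite{Huang}, and time-varying uncertainties by the sliding mode technique in \cite{Le,al}. In those three works the uncertainty must lie in a subspace determined by the output. Adly, Huang and Le \cite{ahl} dropped this restriction. They studied
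\begin{equation}\label{sys}
\left\{\begin{array}{l}
\dot x=Ax+B\omega+f(x,u)+\xi(t),\\[2pt]
\omega\in-\cF(Cx),\\[2pt]
y=Fx,
\end{array}\right.
\end{equation}
with state $x\in\R^n$, input $u$, output $y\in\R^p$, feedback $\cF:\R^m\rightrightarrows\R^m$, constant matrices $A,B,C,F$ and an unknown function $\xi$. Their main result \cite[Theorem 2]{ahl} bounds the estimation error in terms of the component of $\xi$ outside that subspace. Its proof, the only one we know, applies a nonlinear Gronwall lemma to a quadratic Lyapunov function. Convergence is then obtained by restarting the estimate along a sequence of times, and exponential convergence by a separate computation with a resonant case.

We replace these three steps. The Lyapunov computation of \cite{ahl}, which is the direct use of the hypotheses, is kept, but we read it as a \emph{linear} inequality $\dot r+\alpha r\le\kappa_2$ for a weighted norm $r$ of the error. One integration gives the main estimate, and one bound on the resulting integral gives both convergence statements. The tools are classical. Estimating a distance rather than its square is standard for monotone evolution equations \cite[Chapter III]{br} and for perturbed systems \cite[Section 9.3]{Khalil}. For continuous contracting vector fields, a closely related estimate is \cite[Theorem 37]{djb}, proved with Dini derivatives and a nonsmooth Gronwall inequality. Cutting the time interval in half is a familiar device from input-to-state stability \cite[Section 4.9]{Khalil}. None of these results is invoked below.

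The weighted norm also explains the one clause of \cite[Theorem 2]{ahl} that cannot be kept as stated. The interval called the attractive set there does attract the weighted norm of the error. The Euclidean norm reaches each of its neighborhoods, but need not stay in them.

Section 2 fixes the notation, and Section 3 contains the theorem and its proof. Section 4 gives the counterexample, on which the proof does not depend. Section 5 concludes.

\section{Notations and mathematical background}
The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the Euclidean structure. We put $\Sign(v)=\{v/\|v\|\}$ for $v\ne0$, and $\Sign(0)$ is the closed unit ball. A map $\cF$ is \emph{monotone} if $\langle v^*-w^*,v-w\rangle\ge0$ whenever $v^*\in\cF(v)$ and $w^*\in\cF(w)$. It is \emph{maximal monotone} if, in addition, it has no proper monotone extension.

We write $P>0$ when $P$ is symmetric and positive definite. Its extreme eigenvalues are $\lmin$ and $\lmax=\|P\|$. We use the normalized scalar product
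\[
\langle v,w\rangle_P:=\frac{\langle Pv,w\rangle}{\lmax},
\]
whose norm satisfies
\begin{equation}\label{norms}
\|v\|_P\le\|v\|\le\sigma\|v\|_P,\qquad\sigma:=\sqrt{\lmax/\lmin}.
\end{equation}

A \emph{solution} is a locally absolutely continuous function on $[0,\infty)$ that satisfies the inclusion almost everywhere. As in \cite[Theorem 2]{ahl}, the results concern given solutions and do not assert existence.

\section{The observer and its convergence analysis}
The hypotheses are those of \cite{ahl}, except that $\kappa_1$ and $\kappa_2$ are allowed to vanish.

\medskip\noindent\textbf{Assumption 1:} $\cF$ is maximal monotone.

\medskip\noindent\textbf{Assumption 2:} $\|f(x_1,u)-f(x_2,u)\|\le L_f\|x_1-x_2\|$ for all $x_1,x_2,u$.

\medskip\noindent\textbf{Assumption 3:} For some $\epsilon>0$ and some matrices $P>0$, $L$, $K$,
\begin{align}
&P(A-LF)+(A-LF)^TP+2L_f\|P\|I+2\epsilon I\le0,\label{lmi}\\
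&B^TP=C-KF.\label{pass}
\end{align}

\noindent\textbf{Assumption 4:} $\xi$ is continuous and $\xi=P^{-1}F^T\xi_1+\xi_2$, the first term being the orthogonal projection of $\xi$ onto the range of $P^{-1}F^T$. Moreover, $\|\xi_i(t)\|\le\kappa_i(t)$ for $t\ge0$ and $i=1,2$, with known continuous functions $\kappa_i\ge0$.

\medskip
Let $\delta>0$, and let $\kappa_3\ge0$ be a gain, possibly depending on time. With $e:=\tilde x-x$ and $e_y:=Fe=F\tilde x-y$, the observer of \cite{ahl} reads
\begin{equation}\label{obs}
\left\{\begin{array}{l}
\dot{\tilde x}=A\tilde x+B\tilde\omega-Le_y+f(\tilde x,u)-P^{-1}F^Tv,\\[3pt]
\tilde\omega\in-\cF(C\tilde x-Ke_y),\\[3pt]
v\in\kappa_1\Sign(e_y)+\dfrac{\kappa_3e_y}{\|e_y\|^2+\delta}.
\end{array}\right.
\end{equation}

\begin{theorem}\label{main}
Under Assumptions 1--4, let $x$ and $\tilde x$ solve \eqref{sys} and \eqref{obs}. Put $r(t):=\|e(t)\|_P$ and $\alpha:=\epsilon/\lmax$. Then, for all $t\ge0$,
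\begin{equation}\label{est}
r(t)\le r(0)\exp(-\alpha t)+J(t),\qquad J(t):=\int_0^t\exp(-\alpha(t-s))\,\kappa_2(s)\,ds.
\end{equation}
Furthermore:
\begin{enumerate}
\item[\rm(a)] If $\kappa_2\le k$ for a constant $k>0$, then
\begin{equation}\label{esta}
r(t)\le\frac k\alpha+\Big(r(0)-\frac k\alpha\Big)\exp(-\alpha t).
\end{equation}
In particular, each neighborhood of $\Omega:=[0,k/\alpha]=[0,k\|P\|/\epsilon]$ contains $r(t)$ for all large $t$. For the Euclidean norm,
\begin{equation}\label{lim}
\liminf_{t\to\infty}\|e(t)\|\le\frac k\alpha,\qquad
\limsup_{t\to\infty}\|e(t)\|\le\sigma\,\frac k\alpha.
\end{equation}
\item[\rm(b)] If $\kappa_2(t)\to0$ as $t\to\infty$, then $e(t)\to0$.
\item[\rm(c)] If $\kappa_2(t)\le k\exp(-at)$ for all $t\ge0$, with $a>0$, then $e(t)\to0$ exponentially.
\item[\rm(d)] If $\kappa_2\in L^2(0,\infty)$, then
\[
r(t)\le r(0)\exp(-\alpha t)+\|\kappa_2\|_{L^2(0,t)}\sqrt{\frac{1-\exp(-2\alpha t)}{2\alpha}},
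\]
and a fortiori the same holds with $\|\kappa_2\|_{L^2(0,\infty)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Subtract \eqref{sys} from \eqref{obs} and take the scalar product with $Pe$. By \eqref{pass}, almost everywhere,
\begin{align*}
\langle P(\dot e+\xi_2),e\rangle={}&\big\langle(A-LF)e+f(\tilde x,u)-f(x,u),Pe\big\rangle\\
&+\langle\tilde\omega-\omega,(C\tilde x-Ke_y)-Cx\rangle-\langle v+\xi_1,e_y\rangle\ \le\ -\epsilon\|e\|^2.
\end{align*}
Indeed, the first term is at most $-\epsilon\|e\|^2$ by \eqref{lmi} and Assumption 2, the second is nonpositive by monotonicity, and $\langle v+\xi_1,e_y\rangle\ge(\kappa_1-\|\xi_1\|)\|e_y\|\ge0$. The function $r$ is locally absolutely continuous, because norms are Lipschitz. Dividing by $\lmax$ and using Cauchy--Schwarz with $\|\xi_2\|_P\le\kappa_2$, we get
\begin{equation}\label{key}
r\dot r=\langle\dot e,e\rangle_P\le-\alpha\|e\|^2+\kappa_2r\qquad\text{a.e.}
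\end{equation}
Since $r\le\|e\|$, this gives
\[
\dot r+\alpha r\le\kappa_2\qquad\text{a.e.}
\]
Where $r>0$ we have divided by $r$. A time $t>0$ with $r(t)=0$ is a minimum point, so $\dot r(t)=0$ if it exists, and the inequality holds there too. Multiplying by $\exp(\alpha t)$ and integrating proves \eqref{est}.

(a) Here $J(t)\le k(1-\exp(-\alpha t))/\alpha$. This gives \eqref{esta} and, by \eqref{norms}, the upper limit in \eqref{lim}. If $\alpha\|e\|\ge k+\eta$ held for some $\eta>0$ and all large $t$, then \eqref{key} would give $r\dot r\le-\|e\|(\alpha\|e\|-k)\le-\eta k/\alpha$, and $r^2$ would become negative. This proves the lower limit.

(b), (c) In both cases $\kappa_2$ is bounded. Splitting the integral at $t/2$ gives
\[
\alpha J(t)\le\exp(-\alpha t/2)\sup_{s\ge0}\kappa_2(s)+\sup_{s\ge t/2}\kappa_2(s).
\]
The right side tends to zero in case (b), and does so exponentially in case (c). By \eqref{est}, so does $\|e\|\le\sigma r$.

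(d) Apply the Cauchy--Schwarz inequality to $J(t)$.
\end{proof}

\begin{remark}
i) The estimates of \cite[Theorem 2]{ahl} are written with $V=\langle Pe,e\rangle=\lmax r^2$. Multiplying \eqref{est} by $\sqrt{\lmax}$ gives
\[
\sqrt{V(t)}\le\sqrt{V(0)}\exp\Big(\frac{-\epsilon t}{\lmax}\Big)+\sqrt{\lmax}\int_0^t\exp\Big(\frac{\epsilon(s-t)}{\lmax}\Big)\kappa_2(s)\,ds.
\]
This is their main estimate, with $\sqrt{\lmax}$ in place of $\|P\|/\sqrt{\lmin}=\sigma\sqrt{\lmax}$. (Their statement prints $\kappa_2(t)$ under the integral; their proof has the intended $\kappa_2(s)$.) The same comparison applies to (d). Likewise, \eqref{esta} and \eqref{norms} give
\[
\|e(t)\|\le\sqrt{\frac{V(0)}{\lmin}}\exp(-\alpha t)+\sigma\,\frac{k\|P\|}{\epsilon}\big(1-\exp(-\alpha t)\big),
\]
and their bound in (a) is this one with $\sigma^2$ in place of $\sigma$. As $\sigma\ge1$, all their estimates follow.

ii) Part (a) of \cite[Theorem 2]{ahl} also asserts that $\|e(t)\|$ reaches every neighborhood of $\Omega$ in finite time and stays in it. The first half is contained in \eqref{lim}. The second half holds when $P$ is a multiple of the identity, since then $\|e\|=r$. In general it fails, as Example \ref{ex} shows. The argument in \cite{ahl} is that $V$ decreases outside a Euclidean ball. This confines $e$ only to a sublevel set of $V$ containing the ball, which accounts for the usual factor $\sigma$ in ultimate bounds \cite[Section 4.8]{Khalil}.
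\end{remark}

Inequality \eqref{key} also yields the second result of Adly, Huang and Le \cite[Theorem 3]{ahl}, without its additional matrix inequality (Assumption 5 there). We first recall their terminology.

\begin{definition}
Suppose that the error is asymptotically stable when $\xi\equiv0$. Then \eqref{obs} is a \emph{$T$-observer} if, for $\xi\in L^2(0,\infty)$, one has $\|e(t)\|\le\gamma(t)+\mu\|\xi\|_{L^2(0,t)}$ for all $t\ge0$, with $\gamma$ decaying exponentially. It is a \emph{strong $H^\infty$ observer} if $\|e\|_{L^2(0,\infty)}\le c_0+\mu\|\xi\|_{L^2(0,\infty)}$. Here $\mu>0$ and $c_0\ge0$ are constants, and $\gamma$ and $c_0$ must vanish when $e(0)=0$.
\end{definition}

\begin{corollary}
Under Assumptions 1--4, \eqref{obs} is both a $T$-observer and a strong $H^\infty$ observer for \eqref{sys}.
\end{corollary}

\begin{proof}
The observer does not involve $\kappa_2$, and $\|\xi_2\|\le\|\xi\|$, so we may take $\kappa_2=\|\xi\|$. Theorem \ref{main}(d) gives
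\[
\|e(t)\|\le\sigma r(0)\exp(-\alpha t)+\frac{\sigma}{\sqrt{2\alpha}}\|\xi\|_{L^2(0,t)},
\]
which proves stability for $\xi\equiv0$ and the first claim. By \eqref{key} and $r\le\|e\|$, we have $2r\dot r\le-\alpha\|e\|^2+\|\xi\|^2/\alpha$. Integration gives $\|e\|_{L^2(0,\infty)}\le r(0)/\sqrt\alpha+\|\xi\|_{L^2(0,\infty)}/\alpha$.
\end{proof}

\section{An example}
\begin{example}\label{ex}
Fix $\sigma>1$ and $0<c<1$. We construct a system satisfying Assumptions 1--4 with $\epsilon=k=\lmax=1$ and $\lmin=\sigma^{-2}$, so that $\Omega=[0,1]$, together with periodic solutions such that
\begin{equation}\label{bad}
\limsup_{t\to\infty}\|e(t)\|\ge c\,\sigma.
\end{equation}
The uncertainty is constant, and the construction works for all choices of $\kappa_1,\kappa_3,\delta$. The error builds up along an eigenvector of $\lmax$, and the feedback then turns it briefly to an eigenvector of $\lmin$.

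\medskip\noindent\emph{The data.} Take $n=m=4$, $p=2$, $D=\operatorname{diag}(1,1,1,\sigma)$, and
\[
P=D^{-2},\quad A=-D^2,\quad B=D,\quad C=D^{-1},\quad F=(I_2\ \ 0),\quad L=0,\quad K=0.
\]
Let $f(x,u)=u$ and $\xi=(0,0,1,0)^T$. Then Assumptions 2--4 hold with $L_f=0$, $\epsilon=1$, $\xi_1=0$ and $\kappa_2=1$. We identify $\R^4$ with $\mathbb C^2$. Thus $\xi=(0,1)$ and $D^2(s,\zeta)=(s,Q\zeta)$, where $Q\zeta=\operatorname{Re}\zeta+i\sigma^2\operatorname{Im}\zeta$.

\medskip\noindent\emph{The curve.} Fix $c'\in(c,1)$. Choose a smooth periodic function $q:\R\to[c,c']$ that rises slowly and falls abruptly: $\dot q<1-c'$ everywhere, and $\dot q<-1-\sigma^2$ on some open interval $\Delta$. This is possible when the period $T$ is large. Choose a smooth real $T$-periodic function $\theta$ that vanishes outside $\Delta+T\mathbb Z$ and takes the value $\pi/2$. Put
\[
z=q\exp(i\theta),\qquad g=1-Qz-\dot z,\qquad\varphi(t)=\exp(2\pi it/T).
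\]
Then
\[
q\operatorname{Re}(g/z)=\cos\theta-q(\cos^2\theta+\sigma^2\sin^2\theta)-\dot q>0.
\]
Indeed, this expression is at least $-1-\sigma^2-\dot q$ on $\Delta+T\mathbb Z$, and equals $1-q-\dot q$ elsewhere. Hence $h(\varphi(t)):=g(t)/z(t)$ defines a smooth function on the unit circle with $\operatorname{Re}h\ge\eta$ for some $\eta>0$. Let $\ell$ be a Lipschitz constant of $h$.

\medskip\noindent\emph{The feedback.} Put $\Lambda=\ell^2/(4\eta)$ and
\[
G(s,\zeta)=(\Lambda s,\,h(s)\zeta)\qquad\text{for }|s|=1,\ |\zeta|\le1.
\]
This map is monotone, because
\[
\big\langle G(s,\zeta)-G(s',\zeta'),(s-s',\zeta-\zeta')\big\rangle
\ge\Lambda|s-s'|^2-\ell|s-s'||\zeta-\zeta'|+\eta|\zeta-\zeta'|^2\ge0.
\]
By Zorn's lemma it has a maximal monotone extension $\cF$. Thus Assumption 1 holds as well.

\medskip\noindent\emph{The solutions.} Let $u=(\dot\varphi+(1+\Lambda)\varphi,\,0)$, $w=(\varphi,z)$ and $\tilde w=(\varphi,0)$. By the definition of $g$,
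\[
\dot w=-D^2w-G(w)+u+\xi,\qquad
\dot{\tilde w}=-D^2\tilde w-G(\tilde w)+u.
\]
Multiply by $D$, which fixes $u$ and $\xi$. We find that $x=Dw$ solves \eqref{sys} and that $\tilde x=D\tilde w$ solves \eqref{obs}, with $e_y=0$ and $v=0$. The error is $e=-D(0,z)$. Whenever $\theta=\pi/2$, which happens in every period, $\|e\|=\sigma q\ge c\,\sigma$. This proves \eqref{bad}.

For $\sigma=2$ and $c=3/4$, the norm $\|e(t)\|$ lies in $\Omega=[0,1]$ whenever $\theta=0$, yet reaches $3/2$ in every period. Since $c$ may be arbitrarily close to $1$, for no $\sigma>1$ can the factor $\sigma$ in \eqref{lim} be lowered under Assumptions 1--4 alone.
\end{example}

\section{Conclusions}
Under Assumptions 1--4, the error estimates and convergence statements of \cite[Theorem 2]{ahl} follow from the linear inequality $\dot r+\alpha r\le\kappa_2$, with the uncertainty terms divided by $\sigma$. When $\kappa_2\le k$, the interval $[0,k\|P\|/\epsilon]$ attracts the weighted norm of the error. For the Euclidean norm it must in general be dilated by $\sigma$, so a smaller guarantee requires further information about the system. It would be useful to know which structural conditions on the feedback, such as being a subdifferential, lower this factor.

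\end{document}
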